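\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}

\title{Operators arising as second variation: a short proof of their spectral asymptotics, with a corrected remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Baranzini's formula $\lambda_n=\xi(\pi n)^{-j}+O(n^{-j-\nu})$ for the eigenvalues of the Volterra-type forms, with piecewise analytic coefficients, that occur in the second variation of optimal control problems. Here $j$ is the order of the first non-vanishing coefficient. The formula was stated with $\nu=1/2$. We prove this for $j=1$ and show by an example that it is false in general for every $j\ge2$. We prove the formula for all $j$ with $\nu=1/(j+1)$, the best exponent valid for the whole class. The same argument gives $\nu=1/2$ under a non-degeneracy condition on the leading coefficient.

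\medskip
\noindent\textbf{Keywords:} second variation, Weyl law, Volterra operator, remainder estimate.
\end{abstract}

\section*{Introduction}

This paper is about the operators on $L^2([0,1],\mathbb R^k)$ of the form
\begin{equation}\label{eq:K}
K(v)(t)=\int_0^t Z_t^*JZ_\tau v(\tau)\,d\tau,
\qquad
J=\begin{pmatrix}0&-Id_d\\ Id_d&0\end{pmatrix},
\end{equation}
where $Z_t$ is a real $2d\times k$ matrix, piecewise analytic in $t$. Up to sign, $Q(v)=\langle v,Kv\rangle$ is the compact part of the second variation of an optimal control problem.

Agrachev \cite{A} found the leading term $\xi/(\pi n)$ of the eigenvalues of $Q$ when $Z_t^*JZ_t\not\equiv0$. Baranzini \cite[Theorem 1]{B} treated the general case. He attached to $Z_t$ a sequence of matrices $A_1(t),A_2(t),\dots$ and stated that, if $A_j$ is the first one that does not vanish identically, then
\begin{equation}\label{eq:claimed}
\lambda_n=\frac{\xi}{(\pi n)^j}+O(n^{-j-1/2}),
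\end{equation}
where the \emph{capacity} $\xi$ is computed from the spectrum of $A_j(t)$. Leading terms of this kind, for kernels singular on the diagonal, go back at least to Birman and Solomyak \cite{BS}.

Our aim is a simple proof of this theorem, but its statement has to be corrected first. \emph{For every $j\ge2$ the remainder in \eqref{eq:claimed} is false in general}, even for polynomial $Z_t$ (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:main} establishes the formula, under the hypotheses of \cite{B} and with the same $\xi$, with the optimal general remainder $O(n^{-j-1/(j+1)})$. For $j=1$ this is exactly \eqref{eq:claimed}. For $j\ge2$ we also recover \eqref{eq:claimed} when $\|A_j(t)^{-1}\|^{1-1/j}$ is integrable.

Three ingredients are shared with \cite{B}. We cut $[0,1]$ into short intervals and freeze the coefficients, as in the classical method of Weyl and Courant. We integrate by parts as in \cite{A,B}, which is Goh's transformation \cite{G}. We also use periodic functions as a model. The difference is in the counting. We write the number of eigenvalues above a given level as the trace of a projection, and evaluate the trace in the Fourier basis. This handles the frozen coefficients and the lower order terms in one step, for both parities of $j$. It removes the need for the boundary value problems, the Maslov index, the analytic diagonalization of $A_j(t)$, the estimates for Riemann sums, Weyl's inequalities and the squaring of the operator for odd $j$, all of which are used in \cite{B}. No result of \cite{A,B} is used in the proofs of the two theorems.

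Section~\ref{sec:overview} contains the statements, and Sections~\ref{sec:main} and~\ref{sec:sharp} the proofs. In Section~\ref{sec:control} we return briefly to optimal control.

\section{Overview of the main results}\label{sec:overview}

By \emph{piecewise analytic} we mean that $[0,1]$ is divided into finitely many intervals, called pieces, and that on each of them $Z_t$ is the restriction of a function analytic near the closure of the piece.

Let $\cV\subseteq L^2([0,1],\mathbb R^k)$ be any closed subspace of finite codimension, for example one on which $K$ is symmetric. The eigenvalues of $Q$ on $\cV$ are those of the compact self-adjoint operator that represents $Q|_\cV$. We list the positive ones as $\lambda_1\ge\lambda_2\ge\dots$ and the negative ones as $\lambda_{-1}\le\lambda_{-2}\le\dots$, with multiplicity. A finite list is completed by zeros.

Set $A_0=0$ and, for $l\ge1$,
\begin{equation}\label{eq:A}
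A_{2l-1}(t)=\big(Z_t^{(l-1)}\big)^*JZ_t^{(l-1)},
\qquad
A_{2l}(t)=\big(Z_t^{(l-1)}\big)^*JZ_t^{(l)}.
\end{equation}
These are the matrices used in the proofs of \cite{B}. (Formula (9) of that paper has $Z_t^{(l)}$ in the odd case, which is a misprint.)

Suppose that $A_1,\dots,A_{j-1}$ vanish identically. The matrix $A_{2l-1}$ is skew-symmetric and $A_{2l}-A_{2l}^*=\dot A_{2l-1}$. Hence
\[
M_t=\begin{cases}A_j(t)&\text{if $j$ is even},\\ -iA_j(t)&\text{if $j$ is odd}\end{cases}
\]
is Hermitian. Let $\rho_1(t)\ge\dots\ge\rho_k(t)$ be its eigenvalues, and define
\[
\mu_t^\pm=\sum_{p\,:\,\pm\rho_p(t)>0}|\rho_p(t)|^{1/j},
\qquad
\xi_\pm=\Big(\int_0^1\mu_t^\pm\,dt\Big)^j .
\]
For odd $j$ the spectrum of $M_t$ is symmetric about $0$, so $\xi_+=\xi_-$. If $A_j\not\equiv0$, then $\xi_++\xi_->0$. In the language of \cite{B}, the numbers $\xi_\pm$ form the $j$-capacity of $Q$, and the exponent $\nu$ below is the order of the remainder.

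\begin{thm}\label{thm:main}
Let $Z_t$ be piecewise analytic, and let $j$ be the least integer such that $A_j\not\equiv0$. Then
\begin{equation}\label{eq:main}
\lambda_{\pm n}=\pm\frac{\xi_\pm}{(\pi n)^j}+O(n^{-j-\nu})\qquad\text{as }n\to+\infty,
\end{equation}
with the following values of $\nu$.
\begin{itemize}
\item[(i)] In all cases one can take $\nu=1/(j+1)$. In particular, $\nu=1/2$ if $j=1$.
\item[(ii)] One can take $\nu=1/2$ if $A_j(t)$ is invertible for almost every $t$ and
\begin{equation}\label{eq:nondeg}
\int_0^1\|A_j(t)^{-1}\|^{1-1/j}\,dt<\infty .
\end{equation}
\item[(iii)] If $\xi_+=0$ or $\xi_-=0$, one can take $\nu=1$ for the corresponding sign.
\end{itemize}
If instead $A_j\equiv0$ for all $j$, then $\lambda_{\pm n}=O(n^{-\nu})$ for every $\nu>0$.
\end{thm}

\begin{rmrk}
Condition \eqref{eq:nondeg} holds if $A_j$ is invertible on the closure of every piece. It still holds if $\det A_j$ (for even $j$) or the Pfaffian of $A_j$ (for odd $j$ and even $k$) has only simple zeros there, because $A_j^{-1}$ then has only simple poles.
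\end{rmrk}

The second result shows that the exponent in (i) cannot be increased. In particular, for $j\ge 2$ the extra hypothesis in (ii) cannot simply be dropped.

\begin{thm}\label{thm:sharp}
For every $j\ge1$ there is a polynomial matrix $Z_t$, with $k=3$, such that $j$ is the least integer with $A_j\not\equiv0$, $\xi_+=1$, and
\begin{equation}\label{eq:sharp}
\lambda_n=\frac1{(\pi n)^j}+\frac{j+o(1)}{(\pi n)^{j+1/(j+1)}}\qquad\text{as }n\to+\infty .
\end{equation}
\end{thm}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first prove two lemmas: an integration by parts and an inequality for matrices. Together they count the eigenvalues on a short interval (Proposition~\ref{prop:local}), and the theorem follows by adding up the intervals.

Throughout this section we assume only that $A_1,\dots,A_{j-1}$ vanish identically, and we put $m=\lfloor j/2\rfloor$. The letter $C$ denotes constants that depend only on $Z$ and $j$.

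We pass to $\mathbb C^k$-valued functions, which changes neither eigenvalues nor multiplicities. For an interval $I=[t_0,t_1]$ and a bounded real $2d\times k$ matrix function $Y$ on $I$, set
\[
Q_Y^I(v)=\re\int_{t_0}^{t_1}\Big\langle Y_tv(t),\,J\int_{t_0}^tY_\tau v(\tau)\,d\tau\Big\rangle dt .
\]
This is the form of the compact self-adjoint operator on $L^2(I)$ with kernel $\frac12\sgn(t-\tau)Y_t^*JY_\tau$, and $Q=Q_Z^{[0,1]}$.

For a Hermitian form $q$, let $\ind q$ be the supremum of the dimensions of the subspaces on which $q$ is positive definite. Intersecting these subspaces with a given subspace $U$ shows that
\begin{equation}\label{eq:codim}
\ind(q|_U)\le\ind q\le\ind(q|_U)+\operatorname{codim}U .
\end{equation}
By the spectral theorem, the number of eigenvalues of $Q_Z^I$ greater than $\lambda>0$ is
\[
N_I(\lambda)=\ind\big(Q_Z^I-\lambda\|\cdot\|^2\big).
\]
Finally, $H^m(I)$ is the Sobolev space of order $m$, and $H_0^m(I)$ is the subspace of functions whose derivatives of order less than $m$ vanish at both endpoints. For $m=0$ both are $L^2(I)$.

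\begin{lemma}\label{lem:goh}
If $I$ lies in one piece and $w\in H_0^m(I)$, then
\[
Q_Z^I(w^{(m)})=\int_I\langle w,A_{2m}w\rangle\,dt+Q_{Z^{(m)}}^I(w).
\]
\end{lemma}

\begin{proof}
Let $Y$ be smooth with $Y^*JY\equiv0$, and let $u\in H_0^1(I)$. Put $z(t)=\int_{t_0}^t\dot Yu$, so that $\int_{t_0}^tY\dot u=Yu-z$. Since $\langle Y\dot u,JYu\rangle=0$, we have
\[
Q_Y^I(\dot u)=-\re\int_I\langle Y\dot u,Jz\rangle
=\re\int_I\big\langle\dot z-(Yu)',Jz\big\rangle
=Q_{\dot Y}^I(u)+\re\int_I\langle u,Y^*J\dot Yu\rangle .
\]
Apply this with $Y=Z^{(l-1)}$ and $u=w^{(m-l)}$, for $l=1,\dots,m$. At each step $Y^*JY=A_{2l-1}=0$, and $Y^*J\dot Y=A_{2l}$ vanishes for $l<m$.
\end{proof}

The next lemma takes the standard residual bound for an approximate eigenvector (the simplest case of the $\sin\theta$ theorem of Davis and Kahan \cite{DK}) and sums it over a basis.

\begin{lemma}\label{lem:trace}
Let $D$ and $T$ be Hermitian operators on a finite dimensional space. Let $(e_\alpha)$ be an orthonormal basis with $De_\alpha=\delta_\alpha e_\alpha$. Then
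\[
\big|\ind(D+T)-\#\{\alpha:\delta_\alpha>0\}\big|
\le\sum_\alpha\min\Big\{1,\frac{\|Te_\alpha\|^2}{\delta_\alpha^2}\Big\},
\]
where a term with $\delta_\alpha=0$ is read as $1$.
\end{lemma}

\begin{proof}
Let $P$ be the spectral projection of $D+T$ for $(0,\infty)$. Then
\[
\ind(D+T)=\tr P=\sum_\alpha\|Pe_\alpha\|^2 .
\]
Expand $Te_\alpha=(D+T-\delta_\alpha)e_\alpha$ in eigenvectors of $D+T$. If $\delta_\alpha\le0$, keeping only the positive eigenvalues gives $\|Te_\alpha\|^2\ge\delta_\alpha^2\|Pe_\alpha\|^2$. If $\delta_\alpha>0$, keeping only the others gives $\|Te_\alpha\|^2\ge\delta_\alpha^2(1-\|Pe_\alpha\|^2)$. So $\|Pe_\alpha\|^2\in[0,1]$ differs from $0$ in the first case, and from $1$ in the second, by at most the $\alpha$-th term of the sum.
\end{proof}

For $0<h\le1$, the cost of freezing the coefficients at scale $h$ will be measured by
\[
\eps_p(t)=\frac{h}{\max\{h,|\rho_p(t)|\}^{1-1/j}},\qquad p=1,\dots,k .
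\]

\begin{prop}\label{prop:local}
Let $I$ be an interval of length $|I|\le h$ lying in one piece. For all $r>0$ and all $s\in I$,
\begin{equation}\label{eq:local}
\Big|N_I(r^{-j})-\frac{r|I|}{\pi}\mu_s^+\Big|\le C\Big(1+r|I|\sum_{p=1}^k\eps_p(s)\Big).
\end{equation}
\end{prop}

\begin{proof}
Write $\lambda=r^{-j}$, $\rho_p=\rho_p(s)$ and $Y=Z^{(m)}$.

\medskip\noindent\emph{Step 1: passing to periodic functions.}
Consider the continuous form on $H^m(I)$
\[
q(w)=\int_I\langle w,A_{2m}w\rangle\,dt+Q_Y^I(w)-\lambda\|w^{(m)}\|^2 .
\]
Choose an orthonormal basis $f_1,\dots,f_k$ of $\mathbb C^k$ with $M_sf_p=\rho_pf_p$, and set
\[
e_{p,\omega}(t)=|I|^{-1/2}e^{i\omega t}f_p,\qquad \omega\in\tfrac{2\pi}{|I|}\mathbb Z\setminus\{0\}.
\]
The closed span $W$ of these functions in $H^m(I)$ consists of the periodic $H^m$ functions of mean zero. The subspaces $W$ and $H_0^m(I)$ have codimension $(m+1)k$ and $2mk$ in $H^m(I)$. The map $w\mapsto w^{(m)}$ is a bijection from $H_0^m(I)$ onto the orthogonal complement of the polynomials of degree less than $m$, which has codimension $mk$ in $L^2(I)$. Hence Lemma~\ref{lem:goh} and \eqref{eq:codim} give
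\begin{equation}\label{eq:step1}
|N_I(\lambda)-\ind(q|_W)|\le C .
\end{equation}

\medskip\noindent\emph{Step 2: the form $q$ is almost diagonal.}
We claim that there is a bounded self-adjoint operator $T$ on $L^2(I)$ such that every finite sum $w=\sum c_{p,\omega}e_{p,\omega}$ satisfies $q(w)=\sum\delta_{p,\omega}|c_{p,\omega}|^2+\langle w,Tw\rangle$, with
\begin{equation}\label{eq:diag}
\delta_{p,\omega}=\rho_p\,\omega^{2m-j}-\lambda\omega^{2m},
\qquad
\|Te_{p,\omega}\|\le Ch\,|\omega|^{2m-j}.
\end{equation}

If $j=2m$, define $T$ by
\[
\langle w,Tw\rangle=\int_I\big\langle w(t),(A_j(t)-A_j(s))w(t)\big\rangle\,dt+Q_Y^I(w).
\]
Then $\|T\|\le Ch$, because $A_j$ is Lipschitz and $Y$ is bounded. The rest of $q$ is $\int_I\langle w,M_sw\rangle\,dt-\lambda\|w^{(m)}\|^2$, which is diagonal with the stated entries.

If $j=2m+1$, then $A_{2m}=0$ and $Y_s^*JY_s=iM_s$. Let $T$ be the operator with kernel
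\[
\kappa(t,\tau)=\tfrac12\sgn(t-\tau)\big(Y_t^*JY_\tau-Y_s^*JY_s\big).
\]
The rest of $q$ is $\re\int_I\langle w(t),iM_s\int_{t_0}^tw\rangle\,dt-\lambda\|w^{(m)}\|^2$. It is diagonal with the stated entries, because $\int_{t_0}^te_{p,\omega}$ equals $e_{p,\omega}/(i\omega)$ plus a constant, and $w$ has mean zero. Off the diagonal of $I\times I$ we have $\|\kappa\|\le Ch$ and $\|\partial_\tau\kappa\|\le C$. One integration by parts on each of $[t_0,t]$ and $[t,t_1]$ gives
\[
\Big\|\int_I\kappa(t,\tau)e^{i\omega\tau}\,d\tau\Big\|\le\frac{Ch}{|\omega|}\qquad(t\in I).
\]
Thus $\|Te_{p,\omega}\|\le Ch/|\omega|$, and the claim is proved.

Now apply Lemma~\ref{lem:trace} on the span of the $e_{p,\omega}$ with $|\omega|\le R$. Compressing $T$ to this span does not increase $\|Te_{p,\omega}\|$. As $R\to\infty$, the index of $q$ on the span increases to $\ind(q|_W)$, since $q$ is continuous and the finite sums are dense in $W$. By \eqref{eq:diag},
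\begin{equation}\label{eq:step2}
\big|\ind(q|_W)-\#\{(p,\omega):\rho_p\omega^{-j}>\lambda\}\big|
\le C\sum_{p,\omega}\min\Big\{1,\frac{h^2}{(\rho_p-\lambda\omega^j)^2}\Big\}.
\end{equation}

\medskip\noindent\emph{Step 3: counting frequencies.}
The inequality $\rho_p\omega^{-j}>\lambda$ means that $\rho_p\omega^j>0$ and $|\omega|<r|\rho_p|^{1/j}$. For even $j$, only the positive $\rho_p$ contribute, each with both signs of $\omega$. For odd $j$, each non-zero $\rho_p$ contributes with one sign of $\omega$, and $\sum_p|\rho_p|^{1/j}=2\mu_s^+$. The frequencies are spaced by $2\pi/|I|$, so in both cases
\begin{equation}\label{eq:step3}
\Big|\#\{(p,\omega):\rho_p\omega^{-j}>\lambda\}-\frac{r|I|}{\pi}\mu_s^+\Big|\le2k .
\end{equation}

It remains to bound the sum in \eqref{eq:step2}. Fix $p$ and put $b=|\rho_p|^{1/j}$, $\eps=\eps_p(s)$ and $x=|\omega|/r$. If $b^j\le h$ then $\eps=h^{1/j}\ge b$, and otherwise $\eps=hb^{1-j}<b$. Either way, $\max\{\eps,b\}^{j-1}=h/\eps$. When $|x-b|\ge\eps$ we have $\max\{x,b\}\ge\max\{\eps,b\}$, and therefore
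\[
|\rho_p-\lambda\omega^j|\ge|b^j-x^j|\ge|x-b|\max\{x,b\}^{j-1}\ge|x-b|\,h/\eps .
\]
So, for every $\omega$, the term of index $(p,\omega)$ is at most $g(x)=\min\{1,\eps^2/(x-b)^2\}$. The function $g$ is bounded by $1$, is monotone on each side of $b$, and has integral $4\eps$ over $\mathbb R$. Its sum over an arithmetic progression of step $\theta$ is thus at most $2+4\eps/\theta$. Here $x$ runs twice through a progression of step $\theta=2\pi/(r|I|)$, so the sum over $\omega$ is at most $4+4r|I|\eps/\pi$. Together with \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, this proves \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Changing the sign of the last $d$ rows of $Z_t$ changes the sign of $Q$ and of every $A_l$. It is therefore enough to treat the positive eigenvalues. Let $N(\lambda)=\#\{n\ge1:\lambda_n>\lambda\}$. From now on the constants may also depend on $\operatorname{codim}\cV$.

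Given $0<h\le1$, divide $[0,1]$ into at most $C/h$ intervals $I$ of length at most $h$, each lying in one piece. The forms $Q$ and $\bigoplus_IQ_Z^I$ agree on the functions $v$ such that $\int_IZ_tv(t)\,dt=0$ for all $I$. These functions form a subspace of codimension at most $C/h$. By \eqref{eq:codim}, applied to this subspace and to $\cV$,
\[
\Big|N(\lambda)-\sum_IN_I(\lambda)\Big|\le \frac Ch .
\]
Average \eqref{eq:local} over $s\in I$, and then sum over $I$. With $c=\xi_+^{1/j}/\pi$, we obtain
\begin{equation}\label{eq:global}
|N(r^{-j})-cr|\le C\Big(\frac1h+r\sum_{p=1}^k\int_0^1\eps_p(t)\,dt\Big).
\end{equation}

Let $r\ge1$. We always have $\eps_p\le h^{1/j}$, so the choice $h=r^{-j/(j+1)}$ makes the right-hand side $O(r^{j/(j+1)})$. Under \eqref{eq:nondeg} we use instead $\eps_p(t)\le h\|A_j(t)^{-1}\|^{1-1/j}$, and the choice $h=r^{-1/2}$ makes it $O(r^{1/2})$. Thus
\begin{equation}\label{eq:count}
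N(r^{-j})=cr+O(r^{1-\nu})\qquad\text{as }r\to\infty,
\end{equation}
with $\nu$ as in (i) and (ii) respectively.

If there are only finitely many positive eigenvalues, then $c=0$ and there is nothing more to prove. Otherwise $r_n=\lambda_n^{-1/j}\to\infty$, and $N(r_n^{-j})<n\le N(r^{-j})$ for all $r>r_n$. Hence
\[
n=cr_n+O(r_n^{1-\nu}).
\]
If $c>0$, this gives $r_n=(n/c)(1+O(n^{-\nu}))$, which is \eqref{eq:main}. If $c=0$, taking $\nu=1/(j+1)$ gives $n=O(\lambda_n^{-1/(j+1)})$, that is, $\lambda_n=O(n^{-j-1})$. This proves (i), (ii) and (iii).

We have not used that $A_j\not\equiv0$. If all the $A_j$ vanish, the last bound therefore holds for every $j$, which is the final assertion.
\end{proof}

\begin{rmrk}
Analyticity plays no role in the argument. For (i)--(iii) it is enough that $Z_t$ be of class $C^{m+1}$ on the closure of each piece, where $m=\lfloor j/2\rfloor$.
\end{rmrk}

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

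The example is the direct sum of two forms with constant coefficients, one of order $j$ and one of order $j+1$. The second is invisible in $A_j$, but its eigenvalues shift the numbering of those of the first. The computation does not rely on Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
For even $l$ let $E_l$ be the $1\times1$ matrix $(-1)^{l/2}$. For odd $l$ let $E_l=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Consider the $3\times3$ kernel
\[
V(t,\tau)=\frac{(t-\tau)^{j-1}}{(j-1)!}E_j\ \oplus\ \frac{(t-\tau)^j}{j!}E_{j+1}.
\]
Since $E_l^*=(-1)^lE_l$, we have $V(\tau,t)^*=-V(t,\tau)$. Expanding in powers of $t$, we can write $V(t,\tau)=2X_t^*Y_\tau$, where $X$ and $Y$ are polynomial matrices of size $3(j+1)\times3$. Then $2Y_t^*X_\tau=V(\tau,t)^*=-V(t,\tau)$. Hence
\[
Z_t=\begin{pmatrix}Y_t\\X_t\end{pmatrix}
\qquad\text{satisfies}\qquad
Z_t^*JZ_\tau=X_t^*Y_\tau-Y_t^*X_\tau=V(t,\tau).
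\]
By \eqref{eq:A}, $A_l(t)$ is a partial derivative of $V$ of order $l-1$, evaluated at $\tau=t$. It follows that $A_l\equiv0$ for $l<j$ and that $A_j=(-1)^{\lfloor j/2\rfloor}E_j\oplus0$. In particular, $\xi_+=1$.

Writing $\cI v(t)=\int_0^tv$, we have $K=E_j\cI^j\oplus E_{j+1}\cI^{j+1}$. If $v$ is orthogonal to the polynomials of degree at most $l$, then $v,\cI v,\dots,\cI^lv$ all have mean zero. On such $v$, the operator $E_l\cI^l$ multiplies the Fourier coefficient of frequency $\omega\in2\pi\mathbb Z\setminus\{0\}$ by the Hermitian matrix $(i\omega)^{-l}E_l$. This matrix has exactly one positive eigenvalue, namely $|\omega|^{-l}$. The multiplier therefore has $\lambda^{-1/l}/\pi+O(1)$ eigenvalues greater than $\lambda$. By \eqref{eq:codim}, the counting function of $Q$ on $\cV$ is
\begin{equation}\label{eq:example}
N(\lambda)=\frac1\pi\big(\lambda^{-1/j}+\lambda^{-1/(j+1)}\big)+O(1).
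\end{equation}
With $r_n=\lambda_n^{-1/j}$, this gives $\pi n=r_n+r_n^{j/(j+1)}+O(1)$. Hence
\[
r_n=\pi n\Big(1-(1+o(1))(\pi n)^{-1/(j+1)}\Big),
\]
and raising to the power $-j$ yields \eqref{eq:sharp}.
\end{proof}

\begin{rmrk}
For $j=2$ we get $\lambda_n-(\pi n)^{-2}\sim2(\pi n)^{-7/3}$, while \eqref{eq:claimed} asserts that this difference is $O(n^{-5/2})$. The exponent $1/2$ is lost in \cite{B} at the step where the lower order terms are added to the principal one by Proposition~3(3) of that paper. For a perturbation with eigenvalues $O(n^{-j-1})$, that proposition yields only the exponent $(j+1)^2/(j+2)=j+1/(j+2)$.
\end{rmrk}

\section{The second variation of an optimal control problem}\label{sec:control}

Along a totally singular extremal, the second variation is $-Q$ restricted to a subspace of finite codimension \cite[Section 4]{B}. Suppose that $Z_t$ is piecewise analytic and that $A_j$ is the first non-zero coefficient. If the negative index of the second variation is finite, Theorem~\ref{thm:main} forces $\xi_+=0$, so $j$ is even and $A_j(t)\le0$. These necessary optimality conditions, discussed in \cite{B}, depend only on the leading term and are not affected by the correction.

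The correction does affect the remainder $O(n^{-5/3})$ for $j=1$, which is stated in \cite[Theorem 1]{A} and quoted in \cite{B}. By Theorem~\ref{thm:sharp}, $O(n^{-3/2})$ is the best general bound. This can be seen directly on the product of the two control problems in \cite[Examples 1 and 2]{A}, with parameters $1/2$ and $-1$ respectively. The positive eigenvalues of the compact part of its second variation are $(2\pi l)^{-1}$, counted twice, and $(\pi l)^{-2}$, for $l\ge1$. They satisfy \eqref{eq:example}, and hence \eqref{eq:sharp}, with $j=1$.

\end{document}
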